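# Energy Margins of DC Networks with Constant Power Loads: Limits on Improving the Shifted-Hamiltonian Estimate

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how far the energy level certified by the shifted Hamiltonian of a DC network can be raised. The networks have RL lines and a shunt capacitor and conductance at each bus, and the equilibrium satisfies the strict shifted-passivity condition. With two constant power loads and one constant power source, it is NP-hard to distinguish whether the level is optimal within a factor $1+2^{-\ell^\alpha}$ or too small by a factor $2^{\ell^\alpha}$. Here $\ell$ is the binary input length and $\alpha\in(0,1)$ is any constant. Without constant power sources, we give an explicit upper bound on the optimal level, which detects near-optimality of the certified level in polynomial time. This bound is exact to first order as the two levels approach each other, provided the relative load powers stay bounded away from zero.

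## 1 Introduction

A constant power load (CPL) draws more current when its voltage falls, so a large enough disturbance can make a DC network collapse. A natural measure of robustness is the *energy margin* $k^\star$: the least energy of a perturbation from which the network does not return to its equilibrium.

Monshizadeh, Machado, Ortega and van der Schaft [1] treat these networks as power-controlled Hamiltonian systems. Using the shifted Hamiltonian of [2], they estimate the region of attraction (ROA) by an explicit sublevel set. Its level $k_d\le k^\star$ depends only on data at individual buses. Other inner estimates use the Brayton–Moser potential [3] or linear matrix inequalities [4]. Since $k_d$ ignores the line dynamics, one might expect a better algorithm to raise it whenever it is very conservative.

Known complexity results do not exclude this. Inclusion of a ball in the ROA is strongly NP-hard for cubic vector fields [5], but the fields in that reduction are homogeneous, and the difficulty lies in local stability itself. Recent inapproximability results for quadratic systems [6] concern dissipation in globally stable systems, where the margin is infinite. In our setting the equilibrium is exponentially stable and $k_d$ is already certified.

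This paper proves two results.

* With two CPLs and one constant power source, no polynomial-time method can guarantee even a 1% improvement of $k_d$ on the networks where $k^\star/k_d$ is as large as $2^{\ell^\alpha}$, unless P = NP (Theorem 1). The reduction uses binary data of exponential range, so strong NP-hardness is not claimed.
* Without constant power sources, an explicit number $k_u$ satisfies
$$k_d+c\min\{k_d,\,k_u-k_d\}\le k^\star\le k_u,$$
where $c>0$ is an absolute constant (Theorem 2 and Corollary 2). Thus the source in the first result cannot be dropped, unless P = NP.

The first proof combines Håstad's theorem [7], the encoding of Boolean problems in sums of sinusoids used for the Skolem–Pisot problem [8], and an excitable circuit of FitzHugh–Nagumo type [9]. The upper bound $k_u$ adapts Kaplan's test-function argument for blow-up [10]. It uses the M-matrix and convexity properties familiar from static DC power flow [11, 12].

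Section 2 gives the model. Section 3 proves the hardness result, and Section 4 treats networks without constant power sources. Section 5 applies the upper bound to the single-port circuit of [1], and Section 6 concludes.

**Notation.** As in [1], $\langle a\rangle$ is the diagonal matrix with diagonal $a$. We write $x_+=\max\{x,0\}$, and $*$ for convolution on $[0,t]$. All constants in $O(\cdot)$ are absolute.

## 2 Model

A network has buses $j$ with voltages $v_j$, and lines $e$ with currents $\iota_e$. A line joins two buses, or joins a bus to an ideal voltage source. With $B$ the bus–line incidence matrix,
$$C_j\dot v_j=-g_jv_j-\frac{P_j}{v_j}+I_j-(B\iota)_j,\qquad L_e\dot\iota_e=(B^\top v)_e-r_e\iota_e-V_e .$$
Here $C_j,g_j,L_e,r_e>0$, the $I_j$ are constant current injections, and $V_e$ is the ideal source voltage, or zero for a line between buses. Bus $j$ is a *load* if $P_j>0$ and a *power source* if $P_j<0$. The state space $\Omega^+$ requires $v_j>0$ whenever $P_j\ne0$.

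Fix an equilibrium $(\bar v,\bar\iota)$ with $\bar v>0$, and put $z=\bar v-v$, $y=\bar\iota-\iota$, $x=(z,y)$. Then
$$C_j\dot z_j=f_j(z_j)-(By)_j,\qquad L_e\dot y_e=(B^\top z)_e-r_ey_e, \tag{1}$$
where $f_j(z)=-g_jz$ if $P_j=0$, and otherwise
$$f_j(z)=\frac{g_jz(z-a_j)}{\bar v_j-z},\qquad a_j:=\bar v_j-\frac{P_j}{g_j\bar v_j}.$$
We assume throughout that there is at least one load and that
$$q_j:=-f_j'(0)=g_j-P_j/\bar v_j^2>0\quad\text{for all }j. \tag{2}$$
This is the condition $\bar x\in\Omega_{\rm p}$ of [1]. At a load it means $a_j>0$. If $P_j\ge0$, then $f_j$ is convex, so $f_j(z)\ge-q_jz$.

The shifted Hamiltonian and its derivative are
$$\mathcal S=\tfrac12\sum_jC_jz_j^2+\tfrac12\sum_eL_ey_e^2,\qquad \dot{\mathcal S}=\sum_jz_jf_j(z_j)-\sum_er_ey_e^2 . \tag{3}$$
The ROA $\mathcal A$ consists of the states whose solutions remain in $\Omega^+$ for all $t\ge0$ and tend to $0$. Define
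$$k^\star:=\inf_{x\notin\mathcal A}\mathcal S(x),\qquad k_d:=\min_{P_j\ne0}\tfrac12C_j\min\{a_j,\bar v_j\}^2 .$$
The level $k_d$ is that of [1, Corollary 2], truncated at power sources to keep the sublevel set in $\Omega^+$. The truncation does not change $k_d$ in any network of Sections 3–5. For completeness we reprove the estimate under (2).

**Lemma 1** [Estimate of [1]]. *The infimum $k^\star$ is attained, and $k^\star\ge k_d$.*

*Proof.* If $P_j\neq0$, then $zf_j(z)<0$ for $0\ne z<\min\{a_j,\bar v_j\}$. By (3), $\mathcal S$ is a strict Lyapunov function on $\{\mathcal S<k_d\}\subset\Omega^+$. Hence this set lies in $\mathcal A$, and $\mathcal A$ is open. The complement of $\mathcal A$ is closed and nonempty, and $\mathcal S$ is proper. ∎

In computational statements, the parameters and the equilibrium are rational numbers given in binary, with total length $\ell$.

## 3 Main Result: Hardness of Improving the Estimate

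The construction has three parts. A load and a small power source turn a perturbation of energy just above $k_d$ into a much larger voltage pulse, and then return to rest. The pulse excites a bank of passive resonators. Their outputs add at a second load, which collapses if they ever align well enough.

### 3.1 Encoding a Boolean problem

Fix $\delta=2^{-19}$. Let $\phi(X_1,\dots,X_n)$ be an average of $m$ terms $\pm X_iX_jX_k$, each with three distinct variables, where $n\le3m$. Since $\phi$ is odd and multilinear,
$$\|\phi\|:=\max_{\{\pm1\}^n}\phi=\max_{[-1,1]^n}|\phi|\le1 .$$
Håstad's theorem on linear equations modulo 2 [7] states that it is NP-hard to distinguish $\|\phi\|\ge1-\delta$ from $\|\phi\|\le\delta$.

The circuit will combine signals with positive weights only, which the next lemma allows for.

**Lemma 2** [Encoding]. *From $\phi$ one can compute in polynomial time at most $8m$ rational weights $A_p\in(0,\frac12]$ and integers $0<\omega_p<\omega_p'\le32^{n+1}$ such that*
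$$h(t):=\sum_pA_ph_p(t),\qquad h_p(t):=\tfrac12(\cos\omega_pt-\cos\omega'_pt),$$
*satisfies $|h|\le\frac54\|\phi\|$ and $|h'|\le32^{n+1}$. If $\|\phi\|\ge1-\delta$, then $h(t_0)\ge\frac12$ for some $t_0\in[1,2]$.*

*Proof.* Expanding products of sines gives
$$\phi(\sin32t,\dots,\sin32^nt)=\sum_{l=1}^{K}c_l\sin\Omega_lt,\qquad K\le4m .$$
The frequencies $\Omega_1<\dots<\Omega_K$ have the form $32^k\pm32^j\pm32^i$ with $k>j>i\geq 1$. Each determines its triple and its signs, so $c_l$ is $\pm\frac14$ times a coefficient of $\phi$. A coefficient is an average of values $\pm\phi$ on the cube. Hence $W:=\max_l|c_l|\le\|\phi\|/4$.

Take as $[\omega_p,\omega'_p]$ the intervals $[\Omega_l-1,\Omega_l+1]$ with weights $W+c_l$, and the gaps $[\Omega_l+1,\Omega_{l+1}-1]$ with weights $W$. Discard zero weights. The terms in $W$ telescope, and
$$h(t)=\sin t\;\phi(\sin32t,\dots,\sin32^nt)+\tfrac W2\big(\cos(\Omega_1-1)t-\cos(\Omega_K+1)t\big).$$
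The bounds on $h$ and $h'$ follow.

Let $X\in\{\pm1\}^n$ maximize $\phi$, and put $X_0=1$, $t^{(0)}=\pi/2$. Successively choose $t^{(k)}$ within $\pi32^{-k}$ of $t^{(k-1)}$ such that $\sin32^kt^{(k)}=X_k$. Then $t_0:=t^{(n)}$ satisfies $32^k|t_0-t^{(k)}|\le\pi/31$. Thus $t_0\in[1,2]$ and $|\sin32^kt_0-X_k|<0.006$ for $0\le k\le n$. Therefore $h(t_0)\ge\|\phi\|-0.024-\frac14$. ∎

### 3.2 A pulse generator

Let $N\ge\max\{8m,32^{n+1}\}$ be an integer larger than a suitable absolute constant. In this section $o(1)$ refers to $N\to\infty$, uniformly in all other data. Set
$$a=N^{-2},\quad\sigma=N^{-4},\quad\gamma=N^{-6},\quad\eta=N^{-12},\quad\kappa=N^{-14},$$
$$\mu=N^{-60},\quad\tau=N^{-80},\quad T=N^3,\quad\Theta=N^5 .$$
The first load and the power source will have the characteristics
$$f_1(z)=\frac{z(z-a)}{1-z},\qquad f_2(z)=-\sigma z-\frac{\sigma z}{\frac12-z}.$$
Their sum $F=f_1+f_2$ has the following properties, by direct substitution.

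* (F1) $F(z)\ge a|z|$ for $z\le0$, and $F(-2)\ge\frac43$.
* (F2) $F(z)\le-az/2$ on $[0,a/2]$.
* (F3) $F(z)\le z$ on $[0,\frac12)$, and $F(\frac12-\frac\sigma4)\le-1$.
* (F4) $F(z)\ge z(z-a-5\sigma)\ge N^{-5}/2$ on $[a(1+\frac1N),\frac14]$, and $F(\frac14)>\frac1{13}$.

**Lemma 3** [A single pulse]. *On a time interval starting at $0$, let*
$$\mu\dot\zeta=F(\zeta)-y+e_1,\qquad\dot y=\zeta-y/2+e_2, \tag{4}$$
*where $e_1,e_2$ are continuous, $|e_1|,|e_2|,|y(0)|\le\eta$, and $|\zeta(0)|\le2/N$. Then on that interval:*

*(a) $-2\le\zeta\le\frac12-\frac\sigma4$ and $-3\eta\le y\le1+2\eta$.*

*(b) $\int_0^{\min\{t,T\}}|\zeta|\le9$, and $\zeta(t)=O(N^{-8})$ for $t\ge T/2$.*

*(c) If $\zeta(0)\ge a(1+\frac1N)$ and the interval contains $[0,T]$, then $\int_0^T\zeta\ge2^{-10}-o(1)$.*

*Proof.* (a) Suppose the bounds on $\zeta$ hold up to some time. The second equation gives $y\le1+2\eta$. Consider the locally Lipschitz function $y+(\mu/a)\min\{\zeta,0\}$. By (F1), where $\zeta<0$ its derivative is at least $-(y/2+\eta)-(y+\eta)/a$. Almost everywhere else it is at least $-(y/2+\eta)$. The function is therefore nondecreasing while $y\le-2\eta$, which gives $y\ge-2\eta-2\mu/a\ge-3\eta$. With these bounds on $y$, (F1) and (F3) show that $\dot\zeta$ points strictly inward at both ends of $[-2,\frac12-\frac\sigma4]$. Thus the bounds persist.

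(b) Let $t_1$ be the first time at which $\zeta\le a/2$, or the end of the interval if there is none. Before $t_1$, (F3) gives
$$\frac d{dt}\Big(y-\frac{\mu\zeta}2\Big)\ge\frac\zeta2-2\eta\ge\frac\zeta3 .$$
By (a), $\int_0^{t_1}\zeta\le4$, and hence $t_1\le8N^2$.

By (F2), $\mu\dot\zeta\le-a\zeta/2+4\eta$ whenever $\zeta\in[0,a/2]$. So $\zeta\le a/2$ after $t_1$, and $\zeta\le9\eta/a$ after $t_1+1$. The second equation then gives $y\le21\eta/a$ after $t_1+1+N$. From then on, $\mu\dot\zeta\ge a|\zeta|-22\eta/a$ whenever $\zeta<0$. One time unit later, $\zeta\ge-23\eta/a^2$. This proves the bound for $t\ge T/2$.

For $t\le T$ we have also obtained $\int_0^t\zeta_+\le4+o(1)$. Integrating the second equation and using (a) gives
$$\int_0^t\zeta\ \ge\ \tfrac12\int_0^ty_+-O(\eta T). \tag{5}$$
Since $|\zeta|=2\zeta_+-\zeta$, the integral bound follows.

(c) By (a), $\dot y\le1$, so $y\le\eta+N^{-6}$ for $t\le N^{-6}$. During this time (F4) gives $\mu\dot\zeta\ge N^{-5}/4$ until $\zeta$ reaches $\frac14$, which therefore happens before $t=N^{-6}$. Then $\zeta$ stays at least $\frac14$, and $\dot y\ge\frac15$, until $y$ reaches $\frac1{16}$. This occurs before $t=1$. Since $\dot y\le1$, we get $\int_0^1y_+\ge2^{-9}-o(1)$. Now apply (5). ∎

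### 3.3 The network

There are buses $1,2,3$, and a pair of buses $p^{\rm in},p^{\rm out}$ for each term of Lemma 2. The symbol $0$ denotes an ideal source of voltage $1$. Put $C_*=C_1C_2/\mu=C_1/N$.

| Bus | $C$ | $g$ | $P$ | $\bar v$ |
|---|---|---|---|---|
| $1$ | $(1-1/N)\mu$ | $1$ | $1-a$ | $1$ |
| $2$ | $\mu/N$ | $\sigma$ | $-\sigma/2$ | $1/2$ |
| $3$ | $1$ | $2$ | $\bar v_3^2$ | $2^{-12}\kappa^2$ |
| $p^{\rm in},\,p^{\rm out}$ | $1$ | $\gamma$ | $0$ | $1$ |

| Line | Shifted current | $L$ | $r$ |
|---|---|---|---|
| $1\to0$ | $y_0$ | $1$ | $1/2$ |
| $1\to2$ | $y_{12}$ | $\tau^2/C_*$ | $2\tau/C_*$ |
| $1\to p^{\rm in}$ | $y_p^{\rm in}$ | $1/\kappa$ | $L$ |
| $p^{\rm out}\to3$ | $y_p^{\rm out}$ | $1/(\kappa A_p)$ | $L$ |
| $p^{\rm in}\to0$ and $p^{\rm out}\to0$ | | $\Theta^2/\omega_p^2$ | $\gamma L$ |
| $p^{\rm in}\to p^{\rm out}$ | | $2\Theta^2/(\omega_p'^2-\omega_p^2)$ | $\gamma L$ |

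Define $\bar\iota$ by Ohm's law and the $I_j$ by Kirchhoff's current law, so that $(\bar v,\bar\iota)$ is an equilibrium. Then $a_1=a$, $a_3=\bar v_3/2$, $q_3=1$, and (2) holds. The three terms defining $k_d$ have orders $N^{-64}$, $N^{-61}$ and $N^{-56}$, so $k_d=\frac12C_1a^2$.

Let $x^\circ$ be the state with $z_1=z_2=a(1+2/N)$ and all other coordinates zero. It satisfies $\mathcal S(x^\circ)\le(1+6/N)k_d$. Write
$$\Lambda\varphi:=e^{-t}*\varphi,\qquad\tilde h(t):=e^{-\gamma t}h(t/\Theta),\qquad d:=\sum_py_p^{\rm out},$$
and define $\tilde h_p$ in the same way. Since $\dot z_3=f_3(z_3)+d\ge-z_3+d$, every solution satisfies
$$\Lambda d-|z_3(0)|\le z_3<\bar v_3 . \tag{6}$$

**Lemma 4** [Response of the network]. *Let $\mathcal S(x(0))\le Nk_d$. Then $x(0)\in\Omega^+$ and $|z_3(0)|\le\sqrt\mu$. On the maximal interval of existence:*

*(a) The state is bounded, and $z_1,z_2<\frac12-\frac\sigma8$.*

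*(b) $\int_0^{\min\{t,T\}}|z_1|\le10$, and $z_1(t)=O(N^{-8})$ for $t\ge T$.*

*(c) $d=\kappa^2\big(\Lambda^2(\tilde h*z_1)+O(1/N)\big)$.*

*(d) If $x(0)=x^\circ$ and the solution is global, then $\int_0^Tz_1\ge2^{-10}-o(1)$.*

*Proof.* Initially $2\mathcal S\le N^{-3}C_1\le\mu$. Hence $|z_1|,|z_2|\le1/N$, while $z_3,y_0,y_p^{\rm in},y_p^{\rm out}$ have magnitude at most $\sqrt\mu=o(\bar v_3)$. In particular $x(0)\in\Omega^+$. We work on the maximal initial interval on which
$$z_1,z_2\in(-3,\tfrac12-\tfrac\sigma8),\qquad|y_0|<2,\qquad|z_3|<1 . \tag{7}$$
Below, $\|\cdot\|$ is the supremum over an arbitrary compact initial subinterval.

*The resonators.* Resonator $p$ consists of $p^{\rm in}$, $p^{\rm out}$ and their three lines with $r=\gamma L$. Let $\rho_p$ be the square root of twice its shifted energy. Its free evolution is $e^{-\gamma t}$ times an isometry of this norm. Its symmetric and antisymmetric voltage modes have frequencies $\omega_p/\Theta$ and $\omega'_p/\Theta$. So its impulse response from the current entering $p^{\rm in}$ to $z_p^{\rm out}$ is exactly $\tilde h_p$.

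The connecting lines obey
$$\dot y_p^{\rm in}=-y_p^{\rm in}+\kappa(z_1-z_p^{\rm in}),\qquad\dot y_p^{\rm out}=-y_p^{\rm out}+\kappa A_p(z_p^{\rm out}-z_3).$$
Variation of constants and (6) give
$$\|\rho_p\|\le\sqrt\mu+\frac{\|y_p^{\rm in}\|+\|y_p^{\rm out}\|}\gamma,\qquad\|y_p^{\rm in}\|\le\sqrt\mu+\kappa(3+\|\rho_p\|),$$
$$\|y_p^{\rm out}\|\le\sqrt\mu+\kappa(\|\rho_p\|+\|z_3\|),\qquad\|z_3\|\le\bar v_3+\sum_p\|y_p^{\rm out}\| .$$
The first three inequalities and (7) yield $\rho_p=O(\kappa/\gamma)$ and $y_p^{\rm in}=O(\kappa)$. There are at most $N$ resonators, so the last two yield $z_3=O(N\kappa^2/\gamma)$ and $y_p^{\rm out}=O(\kappa^2/\gamma)$. Substituting back,
$$y_p^{\rm in}=\kappa\Lambda z_1+O(\kappa^2/\gamma),\qquad z_p^{\rm out}=\kappa\,\tilde h_p*\Lambda z_1+O(\kappa^2/\gamma^2),$$
$$d=\kappa^2\Lambda^2(\tilde h*z_1)+O(N\kappa^3/\gamma^2+N\sqrt\mu).$$
The last error is $O(\kappa^2/N)$, as required in (c).

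*Buses 1 and 2.* Put
$$\zeta=(C_1z_1+C_2z_2)/\mu,\qquad\Delta=z_1-z_2,\qquad w=\tau y_{12}/C_* .$$
These buses and the line between them store the shifted energy $\frac12\mu\zeta^2+\frac12C_*(\Delta^2+w^2)$. So initially $\Delta^2+w^2\le N^{-2}$. On the range (7), $f_1$ and $f_2$ are $O(1)$ and have Lipschitz constants $O(N^4)$. Equations (1) give
$$\tau\dot\Delta=-w+O(\tau N/\mu),\qquad\tau\dot w=\Delta-2w,$$
$$\mu\dot\zeta=f_1(z_1)+f_2(z_2)-y_0-\sum_py_p^{\rm in},\qquad\dot y_0=z_1-y_0/2 .$$
The linear part of the first pair has the double eigenvalue $-1/\tau$. Therefore
$$|z_1-\zeta|,\ |z_2-\zeta|\le|\Delta|=O\big(N^{-1}e^{-t/(2\tau)}+N^{-19}\big),$$
and $w$ obeys the same bound.

On $[0,N\tau]$, the variables $\zeta$ and $y_0$ change by $O(N^{-19})$. From time $N\tau$ on, $(\zeta,y_0)$ solves (4) with $e_1=O(N^{-15}+N\kappa)$ and $e_2=O(N^{-19})$. Both errors are smaller than $\eta$, so Lemma 3 applies from that time.

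Lemma 3(a) and the bound on $z_3$ show that (7) holds with a uniform margin. Hence (7) holds on the whole interval of existence. All coordinates have been bounded, and (b) and (d) follow from Lemma 3(b),(c). ∎

**Theorem 1** [Hardness of improvement]. *Fix $\alpha\in(0,1)$. For networks (1) that satisfy (2) and have two loads and one power source, with data in binary, it is NP-hard to distinguish*
$$k^\star\le(1+2^{-\ell^\alpha})\,k_d\qquad\text{from}\qquad k^\star\ge2^{\ell^\alpha}k_d .$$

*Proof.* Consider the network above, with $\mathcal S(x(0))\le Nk_d$. By Lemma 4(b) and $\int_0^\infty|\tilde h|=O(N^6)$,
$$(\tilde h*z_1)(t)=\int_0^{\min\{t,T\}}\tilde h(t-t')z_1(t')\,dt'+O(N^{-2}). \tag{8}$$

Suppose $\|\phi\|\le\delta$. By (8) and Lemmas 2 and 4,
$$|d|\le\kappa^2(12.5\,\delta+o(1))<\bar v_3/6 .$$
Since $f_3(\bar v_3/4)=-\bar v_3/6$, we have $z_3\le\bar v_3/4=a_3/2$ at all times. With Lemma 4(a), the solution stays in a compact subset of $\Omega^+$ and is global. For $t\ge T$ also $z_1\le a_1/2$. From then on (3) bounds $\dot{\mathcal S}$ by a negative constant multiple of $\mathcal S$, so the solution converges. Thus $k^\star\ge Nk_d$.

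Suppose $\|\phi\|\ge1-\delta$, and assume that the solution from $x^\circ$ is global. For $t\in[\Theta t_0-T,\Theta t_0]$ and $t'\in[0,T]$,
$$\tilde h(t-t')=h(t_0)+O(\gamma\Theta+NT/\Theta)=h(t_0)+O(1/N).$$
By (8) and Lemma 4(b),(d), we have $\tilde h*z_1\ge2^{-11}-o(1)$ on this window, and $\tilde h*z_1=O(1)$ everywhere. The kernel of $\Lambda^3$ is a probability density with mass $o(1)$ beyond $T$. Lemma 4(c) and (6) now give
$$z_3(\Theta t_0)\ge\kappa^2(2^{-11}-o(1))>\bar v_3,$$
a contradiction. So bus 3 collapses in finite time, and $k^\star\le(1+6/N)k_d$.

Finally, fix an integer $\beta\ge2$ with $(\beta+2)\alpha<\beta$, and take $N=2^{m^\beta}$. We may assume $m$ is large, by repeating all terms of $\phi$. The network is computable in polynomial time and has $\ell=O(m^{\beta+2})$. Hence $2^{\ell^\alpha}\le N/6$, and Håstad's theorem completes the proof. ∎

**Corollary 1** [Algorithms and certificates]. *Fix $\alpha\in(0,1)$, and consider any sound method for proving $k^\star>(1+2^{-\ell^\alpha})k_d$ on the networks of Theorem 1. Suppose it succeeds whenever $k^\star\ge2^{\ell^\alpha}k_d$. If it runs in polynomial time, then P = NP. If its certificates have polynomial length and can be checked in polynomial time, then NP = coNP.*

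*Proof.* The method succeeds in the second case of Theorem 1 and cannot succeed in the first. It therefore decides an NP-hard problem or, respectively, gives short certificates for its negative instances. ∎

The second statement covers Lyapunov functions of any form whose validity has such a certificate, however long it takes to find them.

## 4 Networks without Constant Power Sources

In this section $P_j\ge0$ for all $j$. The numbers of buses, lines and loads are arbitrary.

### 4.1 An upper bound on the margin

Fix a load $i$ and a real number $s>0$. The admittance matrix of the linearized network,
$$\mathcal Y=\langle sC+q\rangle+B\langle r+sL\rangle^{-1}B^\top,$$
is positive definite with nonpositive off-diagonal entries. Its inverse is therefore entrywise nonnegative. Let $\psi\ge0$ be the $i$th column of $\mathcal Y^{-1}$, scaled so that $\psi_i=1$. Define $\chi:=\langle r+sL\rangle^{-1}B^\top\psi$ and
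$$Y_i(s):=\frac1{(\mathcal Y^{-1})_{ii}}-sC_i-q_i=\sum_{j\ne i}(sC_j+q_j)\psi_j^2+\sum_e(r_e+sL_e)\chi_e^2 . \tag{9}$$
The equality follows by expanding $\psi^\top\mathcal Y\psi$. Thus $Y_i(s)$ is the admittance of the rest of the network seen from bus $i$.

The vector $\psi$ minimizes $\psi^\top\mathcal Y\psi$ subject to $\psi_i=1$, so $0\le Y_i(s)\le\sum_e1/r_e$. Hence
$$\theta_i(s):=Y_i(s)/(sC_i)$$
is continuous and tends to $0$ as $s\to\infty$. Put
$$u(x):=\sum_jC_j\psi_jz_j-\sum_eL_e\chi_ey_e,\qquad M_i(s):=\sum_jC_j\psi_j^2+\sum_eL_e\chi_e^2\ \ge C_i,$$
$$\Phi_i(s):=\Big(\sqrt{(sC_i+Y_i(s)+g_i)\bar v_i}-\sqrt{P_i/\bar v_i}\Big)^2,\qquad\hat k_i(s):=\frac{\Phi_i(s)^2}{2s^2M_i(s)} .$$
Finally, let $k_i=\frac12C_ia_i^2$, and let
$$\lambda_i:=\frac{f_i'(a_i)}{C_i}=\frac{g_ia_i}{C_i(\bar v_i-a_i)}$$
be the rate at which the isolated bus leaves its threshold $a_i$.

**Lemma 5** [A half-space outside the ROA]. *No state with $u(x)>\Phi_i(s)/s$ belongs to $\mathcal A$. Consequently $k^\star\le\hat k_i(s)$ for every $s>0$. At $s=\lambda_i$,*
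$$\hat k_i\le k_i\,(1+\theta_i/2)^4\,C_i/M_i . \tag{10}$$

*Proof.* We have $(B\chi)_i=Y_i$, and $(B\chi)_j=-(sC_j+q_j)\psi_j$ for $j\ne i$. Differentiating $u$ along (1) therefore gives
$$\dot u=su+f_i(z_i)-(sC_i+Y_i)z_i+\nu,\qquad\nu:=\sum_{j\ne i}\psi_j\big(f_j(z_j)+q_jz_j\big)\ge0 . \tag{11}$$
Elementary maximization shows that $\Phi_i=\max_{z<\bar v_i}\{(sC_i+Y_i)z-f_i(z)\}$. Thus $\dot u\ge su-\Phi_i$. If $u>\Phi_i/s$ initially, then $u$ increases for as long as the solution exists, which excludes convergence to $0$. By the Cauchy–Schwarz inequality, the infimum of $\mathcal S$ on this half-space is $\hat k_i(s)$.

For (10), the expression being maximized is negative for $z<0$. For $0\le z<\bar v_i$ we have $f_i(z)\ge\lambda_iC_iz(z-a_i)/a_i$. Maximizing the resulting quadratic gives $\Phi_i(\lambda_i)\le\lambda_iC_ia_i(1+\theta_i/2)^2$. ∎

### 4.2 Sharpness of the upper bound

Let $b_i:=P_i/(g_i\bar v_i^2)=1-a_i/\bar v_i\in(0,1)$ be the power of load $i$ relative to that of its shunt conductance. With minima taken over the loads, define
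$$k_u:=\min_i\min\{\hat k_i(\lambda_i),\ \tfrac12C_i\bar v_i^2\},\qquad b:=\min_ib_i,\qquad\varepsilon:=k^\star/k_d-1 .$$

**Theorem 2** [Two-sided bounds]. *There are absolute constants $c,K>0$ such that every network (1) that satisfies (2) and has no power source obeys the following.*

*(i) $k^\star\le k_u$.*

*(ii) If $\varepsilon\le c$, then $k_u\le(1+K\varepsilon)k_d$.*

*(iii) If $\varepsilon\le cb^2$, then $k_u-k^\star\le K\varepsilon^{3/2}k_d/b$.*

*Proof.* Part (i) follows from Lemma 5 and $\mathcal A\subset\Omega^+$. For the rest, assume $\varepsilon\le1$ and $k^\star<k_u$, since otherwise there is nothing to prove.

*Step 1: a perturbation of least energy.* Take $x(0)\notin\mathcal A$ with $\mathcal S(x(0))=k^\star$. It lies in $\Omega^+$ because $k^\star<k_u$. Its trajectory stays outside $\mathcal A$, so
$$\mathcal S(x(t))\ge\mathcal S(x(0))\quad\text{while the solution exists.} \tag{12}$$
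In particular $\dot{\mathcal S}(0)\ge0$. By (3), some load $i$ has $z_i(0)\ge a_i$. Hence $k_d\le k_i\le k^\star$, and $\varepsilon':=k^\star/k_i-1\in[0,\varepsilon]$. Also $\theta:=\theta_i(\lambda_i)>0$, since otherwise (10) gives $k_u\le k^\star$.

Choose units of voltage, capacitance and time so that $a_i=C_i=\lambda_i=1$. Put
$$\xi=z_i-1,\quad Q=2\mathcal S-z_i^2,\quad E=\tfrac12(\xi^2+Q),\quad D=\sum_er_ey_e^2-\sum_{j\ne i}z_jf_j(z_j).$$
The excess energy $H:=\mathcal S-\frac12$ equals $\xi+E$. By (12) and $\xi(0)\ge0$,
$$H\ge H(0)=\varepsilon'/2,\qquad-E\le\xi\le H,\qquad E(0)\le\varepsilon'/2 . \tag{13}$$
In these units $f_i(z_i)-\xi=\xi^2/(b_i-(1-b_i)\xi)$. For $|\xi|\le b_i/8$ this gives
$$0\le f_i-\xi\le2\xi^2/b_i\le|\xi|/4,\qquad z_if_i\le\xi+|\xi|/2 . \tag{14}$$

*Step 2: the rest of the network absorbs energy slowly.* Fix $s\ge1$ such that $\vartheta:=\theta_i(s)>0$ and $\varepsilon'\le3\vartheta$. Write $u=z_i+w$. By (9), $|w|\le\sqrt{\vartheta Q}\le\sqrt{2\vartheta E}$, and $\psi_j^2\le\vartheta/C_j$ for $j\ne i$. Equation (11) becomes
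$$\dot u=s(w-\vartheta z_i)+f_i+\nu . \tag{15}$$

Consider the region
$$\mathcal R:=\big\{|\xi|\le\min\{b_i/8,\sqrt\vartheta\},\ Q\le\tfrac18\big\}.$$
Every load $j\ne i$ has $C_ja_j^2\ge2k_d\ge\frac12$, so $|z_j|\le a_j/2$ on $\mathcal R$. Thus $\mathcal R$ is a compact subset of $\Omega^+$, on which $D\ge0$ and
$$f_j+q_jz_j=\frac{\bar v_j-a_j}{\bar v_j(a_j-z_j)}(-z_jf_j)\le\frac2{a_j}(-z_jf_j).$$
Buses with $P_j=0$ contribute nothing to $\nu$. Hence $0\le\nu\le3\sqrt\vartheta D$ on $\mathcal R$.

Let $G:=E-w+2\vartheta+\int_0^tD$. Since $|w|\le E/2+\vartheta$, we have $G\ge E/2+\vartheta+\int_0^tD$ and $G(0)\le9\vartheta$. Moreover $E-w=\mathcal S-u+\frac12$. As long as the trajectory remains in $\mathcal R$, (3), (14) and (15) give
$$\dot G=\xi f_i-\nu+s(\vartheta z_i-w)\le2\vartheta+s\big(2\vartheta+2\sqrt{\vartheta G}\big)\le6s\sqrt{\vartheta G}.$$
Integration yields
$$\tfrac12E(t)+\int_0^tD\le9\vartheta(1+st)^2 . \tag{16}$$

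*Step 3: proof of (ii).* Let $\vartheta=\min\{\theta,c_0b_i\}$, where $c_0$ is a small absolute constant, and choose $s\ge1$ with $\theta_i(s)=\vartheta$. We claim that $\vartheta=O(\varepsilon')$. To prove this we may assume $\varepsilon'\le\vartheta$.

For $t\le1/s$, while the trajectory is in $\mathcal R$, (14) and $\xi=H-E$ give
$$\dot H\le\tfrac32H-\tfrac12E-D . \tag{17}$$
Hence $H\le3\varepsilon'$. By (13) and (16), $E$ and $|\xi|$ are at most $72\vartheta$. For small $c_0$, the trajectory thus stays in the interior of $\mathcal R$ on $[0,1/s]$.

Integrating (17) and using $H(1/s)\ge H(0)$, we obtain
$$\int_0^{1/s}(\tfrac12E+D)\le\frac{9\varepsilon'}{2s}.$$
So on $[0,1/s]$ the means of $E$, $D$ and $|\xi|$ are $O(\varepsilon')$, and the mean of $|w|$ is $O(\sqrt{\vartheta\varepsilon'})$. Also $u(0)-1=O(\sqrt{\vartheta\varepsilon'})$ by (13). Integrating (15) gives
$$u(t)-1=-s\vartheta t+O(\sqrt{\vartheta\varepsilon'}),\qquad0\le t\le1/s .$$
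The left side equals $\xi+w$, whose mean is $O(\sqrt{\vartheta\varepsilon'})$. Taking means gives $\vartheta/2=O(\sqrt{\vartheta\varepsilon'})$, which proves the claim.

Consequently $\theta=O(\varepsilon)$ or $b_i=O(\varepsilon)$. In the first case, (ii) follows from (10). In the second, it follows from $\frac12C_i\bar v_i^2=k_i/(1-b_i)^2$.

*Step 4: proof of (iii).* If $\varepsilon\le cb^2$ with $c$ small, Step 3 gives $\theta=O(\varepsilon)$. By Lemma 5, $\varepsilon'\le(1+\theta/2)^4-1\le3\theta$. So Step 2 applies with $s=1$ and $\vartheta=\theta$.

Let $t_*=\ln(1/\theta)$. Consider times $t\le t_*$ up to which $|\xi|\le\theta^{3/4}$ and $Q\le\frac18$. These conditions imply $x\in\mathcal R$. By (16),
$$E=O(\theta t_*^2),\qquad w=O(\theta t_*),\qquad\int_0^te^{-t'}D(t')\,dt'=O(\theta),$$
where the last bound uses integration by parts. For $U:=u-1-\theta$, (14) and (15) give
$$\dot U=U+(f_i-\xi)-\theta\xi+\nu\le U+3\theta^{3/2}/b+3\sqrt\theta D .$$
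Therefore $e^{-t}U(t)\le U(0)+K_1\theta^{3/2}/b$ for an absolute constant $K_1$.

Suppose $U(0)\le-(K_1+1)\theta^{3/2}/b$. Then, by (13),
$$-O(\theta t_*^2)\le\xi=U+\theta-w\le-\theta^{3/2}e^t+O(\theta t_*).$$
For small $\theta$, the two conditions on $\xi$ and $Q$ hold with room to spare, so they persist until $t_*$. At $t=t_*$ we obtain $\theta^{1/2}=O(\theta\ln^2(1/\theta))$, which is false for small $\theta$.

Hence $u(0)\ge1+\theta-O(\theta^{3/2}/b)$. The Cauchy–Schwarz inequality and (10) give
$$k^\star\ge\frac{u(0)^2}{2M_i},\qquad k_u\le\frac{(1+\theta+\theta^2/4)^2}{2M_i}.$$
Since $M_i\ge1$, $k_d\ge\frac14$ and $\theta=O(\varepsilon)$, part (iii) follows. ∎

**Corollary 2** [Guaranteed improvement]. *Under the assumptions of Theorem 2, for an absolute constant $c>0$,*
$$k_d+c\min\{k_d,\,k_u-k_d\}\le k^\star\le k_u .$$
*In particular, $k^\star<(1+c)k_d$ can be distinguished from $k^\star>2k_d$ in polynomial time.*

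*Proof.* Decrease $c$ so that $cK\le1$. The lower bound is immediate if $\varepsilon>c$, and follows from (ii) otherwise. The two cases are then separated by testing whether $k_u>2k_d$. For each load, this requires one rational linear system and one comparison involving a square root. ∎

**Remark 1** [Role of the power source]. In the network of Section 3, set $P_2=0$ and adjust $I_2$ to keep the equilibrium. The trial vector equal to $1$ at buses 1 and 2, and $0$ elsewhere, gives $Y_1(s)\le sC_2+\sigma+1/s+N\kappa$. Since $\lambda_1C_1\ge a$, we get $\theta_1(\lambda_1)=O(1/N)$. Hence $k^\star\le(1+O(1/N))k_d$ for every $\phi$. When $\|\phi\|\le\delta$, a source of power only $N^{-4}/2$ thus multiplies the margin by at least $(1-o(1))N$.

## 5 Application to the Single-Port Circuit

The numerical example of [1, Section 5.1] has one bus, fed through one line by an ideal 24 V source. Its parameters are $r=0.04\ \Omega$, $L=78\ \mu$H, $C=2$ mF, $g=10$ S and $P=1$ kW. The stable equilibrium has $\bar v\approx15.272$ V, so the threshold is $a\approx8.724$ V and $k_d\approx76.11$ mJ.

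Here $Y(s)=1/(r+sL)$ and $M(s)=C+LY(s)^2$. At $s=\lambda\approx6662\ \mathrm{s}^{-1}$ we find $k_u\approx87.34$ mJ. Lemma 5 allows any $s>0$. At $s=10^4\ \mathrm{s}^{-1}$ it gives $\Phi\approx188.88$ A, $M\approx2.116$ mF and $\hat k\approx84.30$ mJ. Therefore
$$76.1\ \text{mJ}\le k^\star\le84.4\ \text{mJ}.$$
For this circuit, no method can raise the level certified in [1] by more than 11%, or dilate its ellipse by more than 5.4%.

## 6 Conclusion and future works

With two loads and one constant power source, the shifted-Hamiltonian level admits no guaranteed improvement by any fixed percentage in polynomial time, even on networks where it is extremely conservative, unless P = NP. Without constant power sources, one admittance evaluation per load bounds the possible improvement, and determines it up to absolute constants when it is small. These results concern the largest energy ellipsoid in the ROA. They do not limit the volume of estimates of other shapes.

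We leave open whether the hardness persists with one load and one power source, or with polynomially bounded data. It is also open whether, without power sources, $k^\star$ can be approximated within a constant factor when it is much larger than $k_d$.
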